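# Proper learning with squared loss: Convexity theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity of the hypothesis class is the standard assumption behind fast rates in agnostic regression. Lee, Bartlett and Williamson (1998) stated that it cannot be dropped: for any bounded class with nonconvex closure, there is a bounded label range for which proper learning takes $\Omega(\ln(1/\delta)/\varepsilon^2)$ examples. Their proof has a gap, and their 2008 correction recovers the bound only under a stronger condition. This paper proves the original statement, with no compactness or dimension assumption, even for learners that know the input distribution. Specifically, any label bound above $1/(2\rho)$ suffices, where $\rho$ is the $L_1$ Hausdorff distance between the class and its convex hull, and the constant $1/2$ is optimal. Every class of finite pseudo-dimension has one critical label range, with sample complexity $\tilde O(1/\varepsilon)$ below it and $\Theta(1/\varepsilon^2)$ above it. Additionally, for every bounded class, empirical risk minimization attains any rate $n^{-\alpha}$, $\alpha<1$, that some proper learner attains on a moderately larger label range.

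## 1 Introduction

Agnostic regression asks for a predictor whose squared error is within $\varepsilon$ of the best in a class $F$, with probability $1-\delta$, without assuming that the regression function belongs to $F$. A learner is *proper* if its predictor always lies in $F$. This is required when $F$ encodes a constraint that the output must satisfy, such as sparsity, low rank or a fixed network size.

The cost of this constraint depends on the geometry of $F$. Choosing between two functions takes order $1/\varepsilon^2$ examples, while choosing a point of the segment that joins them takes order $1/\varepsilon$. The smaller class is harder because a target can be equally close to both of its members. This paper answers the question that the example raises: does every nonconvex class force the slower rate?

### 1.1 Convex classes

Lee, Bartlett and Williamson (1998) showed that convex classes of finite pseudo-dimension are properly learnable from $O((\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ examples. The reason is a supporting hyperplane at the best predictor, which makes the excess risk dominate the squared distance to that predictor. This property, now called the Bernstein condition, underlies the theory of local complexities (Bartlett et al., 2005; Koltchinskii, 2006) and is closely tied to uniqueness of the risk minimizer (van Erven et al., 2015). Liang et al. (2015) analyzed squared loss through offset Rademacher averages, handling nonconvex classes with an improper estimator.

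### 1.2 Nonconvex classes

The 1998 paper also stated the converse. If the closure of $F$ in $L_2(\mu)$ is nonconvex for some input distribution $\mu$, then proper learning with labels in some bounded interval needs $\Omega(\ln(1/\delta)/\varepsilon^2)$ examples. Mendelson and Williamson (2002) found a gap in the proof and left the validity of the statement undecided. The correction of Lee et al. (2008) proves it under a stronger condition. We know of no later proof of the original statement.

Subsequent work has treated particular targets and algorithms. Fast rates hold for targets far from those with several nearest points (Mendelson and Williamson, 2002; Mendelson, 2008b). Given a target with several nearest points, empirical risk minimization (ERM) is slow near it (Mendelson, 2008a), by an amount governed by the Gaussian width of those points (Lecué and Mendelson, 2010).

The difficulty is to produce such a target and to keep it bounded. This is a question about Chebyshev sets (Vlasov, 1961; Asplund, 1969). Tsar'kov (2004) showed that, for a sequentially weakly closed nonconvex set, every dense convex set contains a point with two nearest points. Minimax arguments for such multiplicity results are surveyed by Ricceri (2017). For classes with compact closure, Tsar'kov's theorem and a two-point test would give the qualitative lower bound. That route does not cover general classes, and it gives no bound on the labels or the constant.

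Our choice of problem was prompted by a similar geometry in the analysis of nonlinear forecast reconciliation by Nespoli et al. (2025). They observe that the truths for which one prediction beats another form a half-space. They certify an improvement with a supporting hyperplane when one exists, and otherwise place a probability distribution on the constraint set. Here the constraint set is $F$. Risk differences are likewise affine in the target, which makes the comparison between a distribution on $F$ and a target a bilinear game, whose solution is the bounded target we need. When no such target exists, a supporting ball replaces the supporting hyperplane.

### 1.3 Contributions

1. In Section 3.1 we prove the Lee–Bartlett–Williamson lower bound for every bounded nonconvex class, with an explicit label range and an explicit constant (Theorem 1). In Section 3.2 we show that both are sharp.
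2. In Section 3.3 we show that a single critical label range separates the fast and slow regimes (Theorem 2).
3. In Section 3.4 we compare ERM with the best proper learner for every bounded class (Theorem 3). For finite pseudo-dimension, we determine the coefficient of $n^{-1/2}$ in the proper minimax risk within a factor 5 (Corollary 1).
4. In Section 4 we extend the lower bound to the $L_p$ and Huber losses.

## 2 Proper learning problem

Let $F$ be a nonempty class of measurable functions from $\mathcal X$ to $[-1,1]$. For a distribution $P$ on $\mathcal X\times[-B,B]$, write

$$L_P(f)=\mathbb E(f(X)-Y)^2,\qquad L_P^*=\inf_{f\in F}L_P(f).$$

We call $B$ the *label range* and $L_P(f)-L_P^*$ the excess risk. A proper learner maps $n$ independent examples to an element of $F$, possibly at random.

Let $n_\mu(\varepsilon,\delta,B)$ be the least $n$ for which some proper learner has excess risk at most $\varepsilon$ with probability at least $1-\delta$, for every $P$ with input marginal $\mu$ and label range $B$. The learner may depend on $\mu$, so lower bounds on $n_\mu$ also apply to distribution-free learning.

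An ERM is a proper learner that minimizes the empirical risk $L_n$ to within $1/n$. Statements about ERM, and those of Section 3.4, assume that $F$ is countable or satisfies the usual measurability conditions. The published results used in the proofs are stated in the appendix as (A1)–(A5).

Norms and inner products are those of $L_2(\mu)$ unless marked. We call $y(x)=\mathbb E[Y\mid X=x]$ the *target*. Up to a constant independent of $f$, the risk equals $\|f-y\|^2$, and also

$$R_y(f)=\|f\|^2-2\langle y,f\rangle .$$

We write $F_\eta(y)$, or $F_\eta(P)$, for the set of $f\in F$ with excess risk at most $\eta$. A *mixture* $\nu$ is a finitely supported distribution on $F$. Its mean is $\bar\nu=\int f\,d\nu$, and $R_y(\nu)=\int R_y(f)\,d\nu$.

Nonconvexity is measured by

$$\rho_p=\sup_{h\in\operatorname{conv}F}\ \inf_{f\in F}\|h-f\|_{L_p(\mu)},\qquad p=1,2.$$

Boundedness gives $\rho_1\le\rho_2\le\sqrt{2\rho_1}$. Both quantities vanish exactly when the closure of $F$ in $L_2(\mu)$ is convex.

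## 3 Convexity theorems

The geometric arguments rest on the expansion

$$\|f-y\|^2-\|g-y\|^2=\|f-g\|^2+2\langle g-y,f-g\rangle. \tag{1}$$

The right side is affine in $y$, so the targets for which $g$ beats $f$ form a half-space. If the closure of $F$ is convex and $g$ is the projection of $y$ onto it, the inner product is nonnegative for all $f\in F$. In that case $F_\eta(y)$ has diameter at most $2\sqrt\eta$. The next definition records the failure of this conclusion without requiring nearest points to exist.

**Definition 1: Tie diameter.** *For $b>0$,*

$$D_\mu(b)=\inf_{\eta>0}\ \sup_{\|y\|_\infty\le b}\operatorname{diam}F_\eta(y).$$

The supremum is nondecreasing in $\eta$, so the infimum is the limit as $\eta\downarrow0$.

### 3.1 Classes with nonconvex closure

**Theorem 1: Necessity of convexity.** *Suppose that the closure of $F$ in $L_2(\mu)$ is not convex. For every $B>1/(2\rho_1)$ there are $c,\varepsilon_0>0$ such that*

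$$n_\mu(\varepsilon,\delta,B)\ge \frac{c\,\ln(1/\delta)}{\varepsilon^2}\qquad\text{for all }\varepsilon<\varepsilon_0,\ \delta\le 1/8. \tag{2}$$

*If $B\ge8/\rho_2^2$, one can take $c=B^2\rho_2^2/128$ and $\varepsilon_0=B\rho_2^2/32$.*

**Proof.**

**I - A bounded target with a tie.** We show that for every $b>0$,

$$D_\mu(b)\ge\max\Big\{\rho_1-\frac1{2b},\ \rho_2-\frac1{\sqrt b}\Big\}. \tag{3}$$

Fix $h\in\operatorname{conv}F$ and a mixture $w$ with mean $h$. The set $S=\{y:\|y\|_\infty\le b\}$ is convex and weakly compact in $L_2(\mu)$. Consider

$$\Gamma(\nu,y)=R_y(\nu)-R_y(w)=\int\|f\|^2\,d(\nu-w)-2\langle y,\bar\nu-h\rangle .$$

This function is affine in each argument and weakly continuous in $y$. By (A1),

$$\gamma:=\max_{y\in S}\inf_\nu\Gamma(\nu,y)=\inf_\nu\max_{y\in S}\Gamma(\nu,y).$$

Taking $\nu=w$ shows that $\gamma\le0$. Let $y$ attain the maximum on the left. Given $0<\eta<1$, choose $\nu$ with $\max_S\Gamma(\nu,\cdot)\le\gamma+\eta^2$.

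Since $\Gamma(\nu,y)\le\inf_{\nu'}\Gamma(\nu',y)+\eta^2$, we have $R_y(\nu)\le\inf_FR_y+\eta^2$. Markov's inequality gives $\nu(F_\eta(y))\ge1-\eta$.

Evaluating the maximum over $S$ gives

$$\int\|f\|^2\,d(\nu-w)+2b\,\|\bar\nu-h\|_1\le\eta^2 .$$

As $0\le\|f\|^2\le1$, it follows that $\|\bar\nu-h\|_1\le(1+\eta^2)/(2b)$.

Let $u$ be the mean of $\nu$ conditioned on $F_\eta(y)$. Then $\|u-\bar\nu\|_\infty\le2\eta$ and $|u-h|\le2$. Hence, as $\eta\to0$,

$$\|u-h\|_1\le\frac1{2b}+o(1),\qquad \|u-h\|_2^2\le\frac1b+o(1).$$

Take any $f\in F_\eta(y)$. Because $u\in\operatorname{conv}F_\eta(y)$, for $p=1,2$ we have

$$\operatorname{diam}F_\eta(y)\ge\|f-u\|_2\ge\|f-u\|_p\ge\inf_{g\in F}\|g-h\|_p-\|u-h\|_p .$$

Letting $\eta\to0$ and taking the supremum over $h$ proves (3).

**II - From a tie to a testing problem.** Let $b<B$ and suppose that $D=D_\mu(b)>0$. We show that for $\varepsilon<(B-b)D^2/4$,

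$$n_\mu(\varepsilon,\delta,B)\ge\frac{(B^2-b^2)D^2}{8\varepsilon^2}\,\ln\frac1{4\delta}. \tag{4}$$

Choose $d<D$ and $\eta>0$ with $(\varepsilon+2\eta)/d^2\le(B-b)/4$. There are a target $y$ bounded by $b$ and functions $f_0,f_1\in F_\eta(y)$ such that $v=f_1-f_0$ has $\|v\|\ge d$. Put

$$t=\frac{\varepsilon+2\eta}{\|v\|^2},\qquad y_\pm=y\pm tv .$$

Since $|v|\le2$, we have $|y_\pm|\le(B+b)/2$. Let $P_\pm$ have marginal $\mu$, labels in $\{-B,B\}$ and target $y_\pm$.

Every $f\in F$ satisfies $R_{y_+}(f)+R_{y_-}(f)=2R_y(f)\ge2\inf_FR_y$. On the other hand,

$$R_{y_+}(f_1)+R_{y_-}(f_0)\le2\inf_FR_y+2\eta-2t\|v\|^2 .$$

The excess risks of $f$ under $P_+$ and $P_-$ therefore sum to at least $2t\|v\|^2-2\eta>2\varepsilon$. No member of $F$ has excess risk at most $\varepsilon$ under both distributions.

A successful proper learner thus distinguishes $P_+$ from $P_-$ with both error probabilities at most $\delta$. By (A2), $n\,\mathrm{KL}(P_+\|P_-)\ge\ln(1/(4\delta))$.

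We bound the divergence by the $\chi^2$ divergence and use $B^2-(B+b)^2/4\ge(B^2-b^2)/2$:

$$\mathrm{KL}(P_+\|P_-)\le\int\frac{(y_+-y_-)^2}{B^2-y_-^2}\,d\mu\le\frac{8t^2\|v\|^2}{B^2-b^2}\le\frac{8(\varepsilon+2\eta)^2}{(B^2-b^2)d^2}.$$

Letting $\eta\to0$ and $d\to D$ proves (4).

**III - Choice of $b$.** For $\delta\le1/8$ we have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. Any $b$ with $1/(2\rho_1)<b<B$ gives $D>0$ by (3), and (4) then gives (2). If $B\ge8/\rho_2^2$, take $b=B/2$. Then (3) gives $D\ge\rho_2/2$, and (4) gives the stated constants. ∎

### 3.2 Sharpness of Theorem 1

The constant $c$ has the best possible dependence on $B$ and $\rho_2$. For $F=\{f,g\}$ we have $\rho_2=\|f-g\|/2$. The difference of the two losses is bounded by $4(B+1)$ and has variance at most $16(B+1)^2\rho_2^2$. By Bernstein's inequality, choosing the smaller empirical risk succeeds with $O(B^2\rho_2^2\ln(1/\delta)/\varepsilon^2)$ examples when $B\ge8/\rho_2^2$ and $\varepsilon<B\rho_2^2/32$.

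The next example shows that the label range must depend on the class, even in distribution-free learning.

**Example 1: A parabola with a fast rate.** Let $\mathcal X=\{+,-\}$ and $0<\kappa<1/6$. Let $F$ consist of the functions

$$f_t(\pm)=t\pm\kappa(1-t^2),\qquad t\in[-1,1].$$

These take values in $[-1,1]$, and $0=(f_1+f_{-1})/2$ lies in the convex hull. For uniform $\mu$,

$$\|f_t\|_1=\max\{|t|,\kappa(1-t^2)\}\ge\kappa(1-\kappa^2).$$

Thus $\rho_1\ge\kappa(1-\kappa^2)$, and (2) holds for $B>1/(2\kappa)+1$.

Now let $B<1/(2\kappa)-3$ and put $m=1-2\kappa(B+3)>0$. For every example $(x,Y)$,

$$m\le(1-2\kappa)^2-2\kappa(B+1)\le\tfrac12\partial_t^2(f_t(x)-Y)^2\le3 .$$

Fix any $P$, and regard its risk $L$ and the empirical risk $L_n$ as functions of $t$. Let $t^*$ and $t^*+\Delta$ be their minimizers, and put $\xi=L_n'(t^*)-L'(t^*)$. Optimality gives

$$L'(t^*)\Delta\ge0,\qquad 0\ge L_n(t^*+\Delta)-L_n(t^*)\ge L'(t^*)\Delta+\xi\Delta+m\Delta^2 .$$

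Hence $|\Delta|\le|\xi|/m$ and $L'(t^*)\Delta\le\xi^2/m$. The excess risk is at most $L'(t^*)\Delta+3\Delta^2\le4\xi^2/m^2$. By Hoeffding's inequality, $O(\ln(1/\delta)/\varepsilon)$ examples suffice, uniformly in $P$.

Letting $\kappa\to0$ shows that $1/(2\rho_1)$ in Theorem 1 cannot be replaced by $a/\rho_1$ for any $a<1/2$.

### 3.3 The critical label range

The class in Example 1 is fast for small labels and slow for large ones. We now show that this change always happens at a single value of $B$. The proof extends the ray from the projection through the target, as in Vlasov (1961) and Mendelson (2008b). Optimizing over mixtures lets us do this without compactness, using only bounded targets.

**Theorem 2: One threshold between the two rates.** *Let*

$$B^*=\inf\{b>0:\ D_\mu(b)>0\text{ for some }\mu\}\in[0,\infty].$$

*(i) $B^*=\infty$ if and only if the closure of $F$ in $L_2(\mu)$ is convex for every $\mu$.*

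*(ii) If $B>B^*$, then (2) holds for some $\mu$ and some $c,\varepsilon_0>0$.*

*(iii) If $B<b<B^*$, then for every $\mu$ and every $y$ with $\|y\|_\infty\le B$, there is $f^*$ in the closure of $F$ such that*

$$\|f-y\|^2-\|f^*-y\|^2\ge\frac{b-B}{b+1}\,\|f-f^*\|^2\qquad\text{for all }f\in F. \tag{5}$$

*If moreover $F$ has pseudo-dimension at most $V$, with $1\le V<\infty$, then ERM succeeds on all distributions with label range $B$ from $O((V\ln(V/\varepsilon)+\ln(1/\delta))/\varepsilon)$ examples. The implied constant depends only on $B$ and $b$.*

**Proof.** Part (i) follows from the remark after (1) and from (3). Part (ii) follows from (4).

For (iii), put $\lambda=(b-B)/(B+1)$ and define on mixtures

$$Q(\nu)=R_y(\nu)+\lambda\|\bar\nu-y\|^2 .$$

Choose $\nu_k$ with $Q(\nu_k)\le\inf Q+k^{-2}$, and let

$$y_k=y+\lambda(y-\bar\nu_k).$$

Then $\|y_k\|_\infty\le B+\lambda(B+1)=b$. For $f\in F$ and $0<s\le1$, moving mass $s$ to $f$ changes $Q(\nu_k)$ by

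$$s\,[R_{y_k}(f)-R_{y_k}(\nu_k)]+\lambda s^2\|f-\bar\nu_k\|^2 .$$

This change is at least $-k^{-2}$. Taking $s=1/k$ gives

$$R_{y_k}(\nu_k)-\inf_FR_{y_k}\le\eta_k^2,\qquad \eta_k:=\sqrt{(1+4\lambda)/k}.$$

By Markov's inequality, $\nu_k$ puts mass at least $1-\eta_k$ on $F_{\eta_k}(y_k)$. The diameter of this set tends to zero because $D_\mu(b)=0$. Any choice of $g_k\in F_{\eta_k}(y_k)$ therefore satisfies $\|g_k-\bar\nu_k\|\to0$.

Applying (1) at the target $y_k$ gives, for all $f\in F$,

$$\|f-g_k\|^2+2\langle g_k-y_k,f-g_k\rangle\ge-\eta_k .$$

Since $g_k-y_k=(1+\lambda)(g_k-y)+\lambda(\bar\nu_k-g_k)$, we obtain, uniformly in $f$,

$$2\langle g_k-y,f-g_k\rangle\ge-\frac{\|f-g_k\|^2}{1+\lambda}-o(1).$$

This is the supporting ball inequality. Substituting it into (1) at the target $y$ yields

$$\|f-y\|^2-\|g_k-y\|^2\ge\frac{\lambda}{1+\lambda}\|f-g_k\|^2-o(1). \tag{6}$$

Take $f=g_j$ in (6), and add the same inequality with $j$ and $k$ exchanged. The left sides cancel, so $(g_k)$ is a Cauchy sequence. Its limit $f^*$ satisfies (5), because $\lambda/(1+\lambda)=(b-B)/(b+1)$.

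Finally, let $\ell_f=(f(X)-Y)^2$. We have $|\ell_f-\ell_{f^*}|\le2(B+1)|f-f^*|$. Hence (5) gives

$$\mathbb E(\ell_f-\ell_{f^*})^2\le K\,\mathbb E(\ell_f-\ell_{f^*}),\qquad K=\frac{4(B+1)^2(b+1)}{b-B}.$$

A subsequence of $(g_k)$ converges to $f^*$ almost everywhere, so $\inf_FL_n\le L_n(f^*)$ almost surely. The sample bound follows from (A4). ∎

### 3.4 Rates for arbitrary classes

Theorem 1 uses only two tied functions, so it does not reflect the size of the class. To obtain the full rate we pass to the distribution-free expected risk.

Let $\mathcal E_n(B)$ be the minimax expected excess risk of proper learners over all distributions with label range $B$. Let $\mathcal E_n^{\mathrm{ERM}}(B)$ be the worst expected excess risk of any ERM over the same distributions.

**Definition 2: Optimism.** *The optimism of $F$ is the expected amount by which the best training error understates the best risk:*

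$$\mathcal O_n(P)=L_P^*-\mathbb E\inf_{f\in F}L_n(f),\qquad \mathcal O_n(B)=\sup_P\mathcal O_n(P),$$

*where $P$ ranges over distributions with label range $B$.*

The next proof adapts two devices from Liang et al. (2015): symmetrization with an offset, and a lower bound that compares two sample sizes. For proper learners, both lead to the same quantity.

**Theorem 3: ERM against all proper learners.** *For every class $F$, every $B>0$ and every $n\ge1$,*

$$\mathcal O_{2n}(B)-\tfrac12\mathcal O_n(B)\le\mathcal E_n(B)\le\mathcal E_n^{\mathrm{ERM}}(B)\le2\,\mathcal O_n(3B+2)+\frac3n . \tag{7}$$

*Consequently,*

$$\mathcal E_n^{\mathrm{ERM}}(B)\le\frac{16}n\sum_{k=1}^n\mathcal E_k(3B+2)+\frac{40(B+1)^2}{n}. \tag{8}$$

**Proof.**

**I - Lower bound.** Fix $P$ and a proper learner. Draw $2n$ examples from $P$, and let $P'$ be their empirical distribution. Run the learner on $n$ independent draws from $P'$, obtained by sampling indices uniformly with replacement. Call its output $\hat f$.

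Extend the sampled indices, without looking at the examples, to a set $J$ of exactly $n$ indices. The examples in $J$ form an independent sample from $P$. Since $\hat f\in F$, its average loss on them has expectation at least $L_P^*-\mathcal O_n(P)$. The examples outside $J$ are independent of $\hat f$, so its average loss on them has expectation at least $L_P^*$. Hence

$$\mathbb E L_{P'}(\hat f)\ge L_P^*-\tfrac12\mathcal O_n(P),\qquad \mathbb EL_{P'}^*=L_P^*-\mathcal O_{2n}(P).$$

The worst-case expected excess risk of the learner is thus at least $\mathcal O_{2n}(P)-\frac12\mathcal O_n(B)$. Taking the supremum over $P$ proves the first inequality in (7). The second holds because ERM is proper.

**II - Upper bound.** Let $\hat f$ be an ERM, and let $L_n'$ be the empirical risk on an independent sample. Since $\mathbb EL_n(\hat f)\le L_P^*+1/n$,

$$\mathbb EL_P(\hat f)-L_P^*\le\mathbb E\sup_f\,[L_n'(f)-3L_n(f)]+2L_P^*+\frac3n . \tag{9}$$

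Write $L_n'-3L_n=2(L_n'-L_n)-(L_n'+L_n)$. Swapping the $i$th examples of the two samples changes the sign of their contribution to the first term and preserves the second term.

Let $\sigma_i$ be independent uniform signs, $\ell_i(f)=(f(X_i)-Y_i)^2$ and $a=2(B+1)$. Swapping at random and splitting the supremum gives

$$
\begin{aligned}
\mathbb E\sup_f\,[L_n'(f)-3L_n(f)]
&\le2\,\mathbb E\sup_f\frac1n\sum_i\big[2\sigma_i\ell_i(f)-\ell_i(f)\big]\\
&\le2\,\mathbb E\sup_f\frac1n\sum_i\big[2a\sigma_if(X_i)-\ell_i(f)\big].
\end{aligned}
$$

The last step is (A3), since $t\mapsto2(t-Y_i)^2$ is $2a$-Lipschitz on $[-1,1]$.

Let $\tilde P$ be the law of $(X,Y+a\sigma)$, which has label range $3B+2$. Then $L_{\tilde P}^*=L_P^*+a^2$, and

$$2a\sigma_if(X_i)-\ell_i(f)=-(f(X_i)-Y_i-a\sigma_i)^2+a^2+2a\sigma_iY_i .$$

The last term has mean zero and does not depend on $f$. The right side of (9) is therefore at most $2\mathcal O_n(\tilde P)+3/n$.

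**III - Combining the bounds.** Evaluate $\mathcal O$ and $\mathcal E$ at the label range $3B+2$. Part I reads

$$2n\,\mathcal O_{2n}\le n\,\mathcal O_n+2n\,\mathcal E_n .$$

Iterating, and using that $\mathcal E_k$ is nonincreasing, we obtain

$$2^r\mathcal O_{2^r}\le\mathcal O_1+2\sum_{j<r}2^j\mathcal E_{2^j}\le9(B+1)^2+4\sum_{k\le2^r}\mathcal E_k .$$

The sequence $\mathcal O_n$ is also nonincreasing, because $L_{n+1}$ is the average of its leave-one-out versions. Choosing $2^r\le n<2^{r+1}$ and applying (7) gives (8). ∎

Thus, if some proper learner has rate $O(n^{-\alpha})$ with $0<\alpha<1$ at label range $3B+2$, every ERM has that rate at label range $B$. For $\alpha=1$, ERM loses at most a factor $\ln n$. No entropy or convexity assumption is involved.

Some enlargement of the label range is necessary. Let $F$ consist of the functions $\mathbb N\to\{1/2,1\}$ that equal $1/2$ outside a finite set, and let $B=1/2$. The constant $1/2$ is always optimal, so $\mathcal E_n(B)=0$. An ERM may instead predict $1$ at every unseen integer below the largest observed one. When $Y=1/2$ and $X$ is uniform on a long initial segment, its excess risk stays bounded away from zero.

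For finite pseudo-dimension, the leading term needs no enlargement. Let $G_P$ be the centered Gaussian process on $F$ with covariance $\operatorname{Cov}_P(\ell_f,\ell_g)$. Define the largest Gaussian width of a tie by

$$W(B)=\inf_{\eta>0}\ \sup_P\ \mathbb E\sup_{f\in F_\eta(P)}G_P(f).$$

Lecué and Mendelson (2010) used a width of this kind to bound ERM from below. The next result applies to every proper learner and includes a matching upper bound.

**Corollary 1: The coefficient of $n^{-1/2}$.** *If $F$ has finite pseudo-dimension, then*

$$\frac{W(B)}5\le\liminf_n\sqrt n\,\mathcal E_n(B)\le\limsup_n\sqrt n\,\mathcal E_n^{\mathrm{ERM}}(B)\le W(B).$$

**Proof.** Put $Z_n=\sqrt n(L_P-L_n)$ and $M_n=\sup_F|Z_n|$. Then

$$\sqrt n\,\mathcal O_n(P)=\mathbb E\sup_f\big[Z_n(f)-\sqrt n(L_P(f)-L_P^*)\big].$$

For every $\eta>0$, this gives

$$\mathbb E\sup_{F_{1/n}(P)}Z_n-\frac1{\sqrt n}\le\sqrt n\,\mathcal O_n(P)\le\mathbb E\sup_{F_\eta(P)}Z_n+\mathbb E(2M_n-\eta\sqrt n)_+ .$$

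By (A5), $\sqrt n\,\mathcal O_n(B)\to W(B)$. The lower bound follows from (7), since $1/\sqrt2-1/2>1/5$.

An ERM satisfies $\sqrt n(\mathbb EL_P(\hat f)-L_P^*)\le\mathbb EZ_n(\hat f)+n^{-1/2}$. It lies in $F_\eta(P)$ unless $2M_n\ge\eta\sqrt n-n^{-1/2}$. The second moments of $M_n$ are uniformly bounded, so

$$\mathbb EZ_n(\hat f)\le\mathbb E\sup_{F_\eta(P)}Z_n+o(1)$$

uniformly in $P$. Apply (A5) and let $\eta\to0$. ∎

By Theorem 2, $W(B)=0$ for $B<B^*$ and $W(B)>0$ for $B>B^*$.

## 4 Note on other losses

The proof of Theorem 1 needs only that the risk is affine in the label distribution and nearly affine in the prediction when labels are large. It therefore applies to losses of the form $\psi(Y-f(X))$.

**Theorem 4: Losses with slowly varying slope.** *Let $B>1$. Let $\psi$ be even and differentiable on $[B-1,B+1]$, with $\psi'(B)>0$ and $|\psi'(s)/\psi'(B)-1|\le\kappa$ on that interval. If $\rho_1>6\kappa$, then (2) holds for the loss $\psi$, for some $c,\varepsilon_0>0$.*

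**Proof.** Rescale so that $\psi'(B)=1$. Use labels $\pm B$, and now let $y=\mathbb E[Y\mid X]/B$. The risk is $\int A(f)\,d\mu-\langle y,C(f)\rangle$, where

$$A(t)=\frac{\psi(B+t)+\psi(B-t)}2,\qquad C(t)=\frac{\psi(B+t)-\psi(B-t)}2 .$$

On $[-1,1]$ we have $|A(t)-\psi(B)|\le\kappa$ and $|C(t)-t|\le\kappa$.

Apply Part I of the proof of Theorem 1 to this risk, with $\|y\|_\infty\le1/2$. It gives a target $y$ and a mixture $\nu$ such that

$$\nu(F_\eta(y))\ge1-\eta,\qquad\Big\|\int C(f)\,d(\nu-w)\Big\|_1\le4\kappa+2\eta^2 .$$

Every $g\in F$ satisfies $\|C(g)-\int C(f)\,dw\|_1\ge\|g-h\|_1-2\kappa$. Fix $0<d<\rho_1-6\kappa$. For a suitable $h$ and all small $\eta$, conditioning $\nu$ as before yields $f_0,f_1\in F_\eta(y)$ such that $v=C(f_1)-C(f_0)$ has $\|v\|\ge d$. Also $|v|\le2+2\kappa\le3$.

Take $\eta\le\varepsilon$, $t=2(\varepsilon+2\eta)/\|v\|^2$ and $y_\pm=y\pm tv$. For small $\varepsilon$ we have $|y_\pm|\le3/4$. As in Part II, the two excess risks of any $f\in F$ sum to at least $t\|v\|^2-2\eta>2\varepsilon$. Moreover,

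$$\mathrm{KL}(P_+\|P_-)\le\frac{4t^2\|v\|^2}{1-(3/4)^2}=O(\varepsilon^2/d^2).$$

The claim follows from (A2). ∎

For $\psi(t)=|t|^p$ with $p\ge1$, one can take $\kappa\to0$ as $B\to\infty$. For the Huber loss, one can take $\kappa=0$ when $B$ is large. Under each of these losses, every nonconvex class is therefore slow for some bounded label range.

## 5 Conclusions

This paper has shown that the lower bound stated by Lee, Bartlett and Williamson holds in its original generality. Theorem 1 obtains the hard target from a game between bounded targets and mixtures of hypotheses, and Example 1 shows that the resulting label range is asymptotically optimal. Theorem 2 proves that ties are the only obstruction: if there are none at some label range, the Bernstein condition holds at every smaller range.

Theorem 3 and Corollary 1 quantify the cost of being proper. They also show that replacing ERM by another proper rule cannot improve the worst-case exponent, up to the stated change of label range.

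### 5.1 Future research directions

Theorem 2 does not determine the rate at $B=B^*$. It also remains open whether (8) holds without enlarging the label range when $B\ge1$, and whether its logarithmic loss at rate $1/n$ is necessary.

## References

- E. Asplund. Čebyšev sets in Hilbert space. *Transactions of the AMS*, 144, 1969.
- P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.
- K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.
- V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2006.
- G. Lecué and S. Mendelson. Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli*, 16, 2010.
- W. S. Lee, P. L. Bartlett and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44, 1998.
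- W. S. Lee, P. L. Bartlett and R. C. Williamson. Correction to "The importance of convexity in learning with squared loss". *IEEE Transactions on Information Theory*, 54, 2008.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
- S. Mendelson. Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory*, 54, 2008a.
- S. Mendelson. Obtaining fast error rates in nonconvex situations. *Journal of Complexity*, 24, 2008b.
- S. Mendelson and R. C. Williamson. Agnostic learning nonconvex function classes. *COLT*, 2002.
- L. Nespoli, A. Biswas, R. Rocchetta and V. Medici. Nonlinear reconciliation: Error reduction theorems. arXiv:2507.22500, 2025.
- B. Ricceri. On a minimax theorem: An improvement, a new proof and an overview of its applications. *Minimax Theory and its Applications*, 2, 2017.
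- I. G. Tsar'kov. Nonunique solvability of certain differential equations and their connection with geometric approximation theory. *Mathematical Notes*, 75, 2004.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.
- L. P. Vlasov. Chebyshev sets in Banach spaces. *Soviet Mathematics Doklady*, 2, 1961.

## A Appendix

### A.1 Minimax, testing and contraction

**(A1)** (Fan, 1953.) Let $S$ be a compact convex set and $N$ a convex set. Let $\Gamma:N\times S\to\mathbb R$ be convex in its first argument, and concave and upper semicontinuous in its second. Then $\max_S\inf_N\Gamma=\inf_N\max_S\Gamma$.

**(A2)** (Bretagnolle–Huber inequality; Tsybakov, 2009, Chapter 2.) For any possibly randomized test between $P_+$ and $P_-$ from $n$ independent observations, the two error probabilities sum to at least $\frac12\exp(-n\,\mathrm{KL}(P_+\|P_-))$.

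**(A3)** (Meir and Zhang, 2003, Theorem 7.) If $\varphi_1,\dots,\varphi_n$ are $\Lambda$-Lipschitz on $[-1,1]$ and $H:F\to\mathbb R$ is bounded, then

$$\mathbb E_\sigma\sup_f\Big[H(f)+\sum_i\sigma_i\varphi_i(f(x_i))\Big]\le\mathbb E_\sigma\sup_f\Big[H(f)+\Lambda\sum_i\sigma_if(x_i)\Big].$$

### A.2 Classes of finite pseudo-dimension

Let $F$ have pseudo-dimension at most $V$, with $V\ge1$, and let the label range be $B$. Under any distribution, the $L_2$ covering numbers of $\{\ell_f:f\in F\}$ at scale $\tau\le1$ are at most $(C_B/\tau)^{2V}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). We use two standard consequences.

**(A4)** (Bartlett et al., 2005, Section 3; Koltchinskii, 2006.) Let $f^*$ take values in $[-1,1]$. Suppose that $\mathbb E(\ell_f-\ell_{f^*})^2\le K\,\mathbb E(\ell_f-\ell_{f^*})$ for all $f\in F$. Then for $n\ge2$, with probability at least $1-\delta$, every $f\in F$ satisfies

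$$L_P(f)-L_P(f^*)\le2\,[L_n(f)-L_n(f^*)]+C_{B,K}\,\frac{V\ln n+\ln(1/\delta)}n .$$

**(A5)** (van der Vaart and Wellner, 1996, Theorems 2.8.3 and 2.14.1.) The processes $Z_n=\sqrt n(L_P-L_n)$ converge to $G_P$ in the bounded Lipschitz metric, uniformly in $P$. The second moments of $\sup_F|Z_n|$ and $\sup_F|G_P|$ are bounded uniformly in $n$ and $P$. A supremum over a subset of $F$ is 1-Lipschitz in the uniform norm, so truncation gives

$$\sup_P\ \sup_{\emptyset\ne T\subseteq F}\Big|\mathbb E\sup_TZ_n-\mathbb E\sup_TG_P\Big|\longrightarrow0 .$$
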